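# BARK – Minimax MMD Estimation when Both Samples Share Their Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

With an unbounded kernel and a fraction $\epsilon$ of arbitrary outliers, the maximum mean discrepancy (MMD) cannot be estimated to accuracy better than $\sqrt\epsilon$, whatever the sample size. In many two-sample problems, however, one source of outliers affects both samples. We show that the MMD and the difference of the mean embeddings can then be estimated consistently, for any outlier distribution and any $\epsilon<1$. Only $|\mathbb P-\mathbb Q|$ needs a second moment. We determine the minimax rates of both problems up to universal constants, jointly in the sample size $N$, the contamination level, the confidence and the effective dimension. They obey one law: the optimal error at failure probability $\eta$ is the geometric mean of the outlier-free errors at failure probabilities $\eta$ and $\eta e^{-\epsilon N}$. An explicit polynomial-time reweighting attains both rates. It also gives a two-sample test that is valid under every null distribution and nearly optimal without knowledge of the moments or of $\epsilon$.

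## 1 Introduction

A kernel $K$ with feature map $\varphi(x)=K(\cdot,x)$ represents a distribution $\mathbb P$ by its mean embedding $\mu_{\mathbb P}=\int\varphi\,d\mathbb P$. The distance $\mathrm{MMD}(\mathbb P,\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$ is a standard tool for comparing two samples (Gretton et al., 2012). On clean data its minimax estimation rate is $N^{-1/2}$ (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). For polynomial, exponential, energy and other unbounded kernels, one outlier can move the empirical MMD arbitrarily far.

Building on Lugosi & Mendelson (2019), Lerasle et al. (2019) addressed this with their MONK estimators. If the feature covariances have trace at most $T$ and norm at most $L$, and a small fraction $\epsilon$ of the data is corrupted, their error is of order
$$\sqrt{\frac{T+L\ln(1/\eta)}{N}}+\sqrt{L\epsilon}\tag{1}$$
with probability $1-\eta$. They asked whether this robustness is optimal. For arbitrary outliers, $\sqrt{L\epsilon}$ is unavoidable (see Lugosi & Mendelson, 2021), and (1) can be reached in polynomial time (Depersin & Lecué, 2022). Robust MMD tests with bounded kernels also have a floor that does not vanish with $N$ (Schrab & Kim, 2025). So do robust Gaussian mean tests, even against an oblivious adversary (Canonne et al., 2023).

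In the two-sample problem, this floor comes from corrupting the two samples differently. Often the outliers do not depend on the group: bots enter both arms of a randomized experiment, and a faulty instrument measures both cases and controls. Such outliers cancel in $\mathbb P-\mathbb Q$, so the target remains identifiable. The bound (1) does not benefit from this cancellation. The empirical MMD cannot use it either, because the outliers may have no moments.

Our goal is to find the exact price of such *shared* outliers. One dimension already suggests a new rate. Truncation at level $M$ has bias $L/M$ and noise $M\sqrt{\epsilon/N}$, and these balance at $\sqrt L(\epsilon/N)^{1/4}$. In a feature space the outliers may also align along unknown directions, which truncation of norms does not control. We construct weights that control all directions at once and never look at which sample a point came from. The resulting BARrier-weighted Kernel (BARK) estimators are minimax optimal.

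The closest earlier work is closeness testing of discrete distributions, where a common part of the two distributions also acts as noise (Batu et al., 2013; Chan et al., 2014). Our weights play the role of the flattening step of Diakonikolas & Kane (2016), and our lower bounds adapt their hard instances and those of Diakonikolas et al. (2021). Consistency under structured contamination is known in regression (Bhatia et al., 2017). On clean data, a discrepancy is known to be easier to estimate than the embedding (e.g., Gogolashvili, 2026).

Several tools are borrowed. The weights use a dimension-free variant of the barrier of Batson et al. (2012), run online as in Cohen et al. (2016). The analysis uses self-normalized mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Taking the inner product of two half-sample estimates follows Shekhar et al. (2022).

Section 2 gives the model and the estimators, Section 3 the results, and Section 4 the computation. Complete proofs are in the Supplement.

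## 2 Definitions & Problem Formulation

**Notations:** $K$ is a measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $\mathcal H$. We write $(a\otimes b)f=\langle b,f\rangle a$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The symbol $\lesssim$ hides a universal constant.

We observe independent i.i.d. samples $x_{1:N}\sim\mathbb P$ and $y_{1:N}\sim\mathbb Q$, with $N=2n$. Let $T\ge L>0$ and $\epsilon,\beta\in[0,1]$. The class $\mathcal P(T,L,\epsilon,\beta)$ consists of the pairs that split into non-negative measures as
$$\mathbb P=P_0+R+R_P,\qquad \mathbb Q=Q_0+R+R_Q,$$
where $R(\mathcal X)\le\epsilon$, $R_P(\mathcal X)=R_Q(\mathcal X)\le\beta$, and
$$C=\int\varphi\otimes\varphi\,d(P_0+Q_0)\quad\text{satisfies}\quad \operatorname{Tr}C\le T,\quad\|C\|\le L.$$
Nothing else is assumed about the shared outliers $R$ or the unshared outliers $R_P,R_Q$. The targets are
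$$\Delta=\int\varphi\,d(P_0-Q_0),\qquad \mathrm{MMD}=\|\Delta\|.$$
The upper bounds hold for every admissible splitting. When $\beta=0$, we have $\Delta=\int\varphi\,d(\mathbb P-\mathbb Q)$. Two such cases are of particular interest.

- If $\mathbb P=(1-\epsilon)\mathbb P^\circ+\epsilon\mathbb S$ and $\mathbb Q=(1-\epsilon)\mathbb Q^\circ+\epsilon\mathbb S$, then $\Delta=(1-\epsilon)(\mu_{\mathbb P^\circ}-\mu_{\mathbb Q^\circ})$. The factor $1-\epsilon$ can be divided out if it is known. It affects neither the witness direction nor the null hypothesis.
- For arbitrary $\mathbb P,\mathbb Q$, take $R=\mathbb P\wedge\mathbb Q$ and $\epsilon=1$. Then $C=\int\varphi\otimes\varphi\,d|\mathbb P-\mathbb Q|$, and $\mu_{\mathbb P},\mu_{\mathbb Q}$ need not exist.

The BARK estimators have two parameters, $\gamma>0$ and $d\ge1$. Using independent fair coins, let $z_i$ be either $\varphi(x_i)$ or $-\varphi(y_i)$, and put $v_i=\gamma z_i$. For a finite-rank $A\succeq0$, a number $\lambda>\|A\|$ and $G=(\lambda I-A)^{-1}$, define
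$$\Phi(\lambda,A)=\frac d\lambda+\operatorname{Tr}(G-\lambda^{-1}I),\qquad \Psi(\lambda,A)=\frac d{\lambda^2}+\operatorname{Tr}(G^2-\lambda^{-2}I).$$
Start from $\lambda_0=d$ and $A_0=0$. For $i=1,\dots,n$, with $G_{i-1}=(\lambda_{i-1}I-A_{i-1})^{-1}$, set
$$
\begin{aligned}
p_i(v)&=\frac{\|v\|^2}{d}+\langle v,G_{i-1}v\rangle+\frac{\|G_{i-1}v\|^2}{\Psi(\lambda_{i-1},A_{i-1})},\\
w_i(v)&=\min\{1,(4p_i(v))^{-1/2}\},\qquad u_i=w_i(v_i)v_i,\\
A_i&=A_{i-1}+u_i\otimes u_i,\qquad \lambda_i=\lambda_{i-1}+4p_i(u_i).
\end{aligned}\tag{2}
$$
Lemma 6 shows that this recursion is well defined. Let $S=\sum_{i\le n}u_i$, and let primes denote the same quantities computed from $v_{n+1},\dots,v_N$. The estimators are
$$\hat\Delta=\frac{2}{n\gamma}S,\qquad \widehat{\mathrm{MMD}}=\frac2{n\gamma}\sqrt{\max\{\langle S,S'\rangle,0\}}.$$

Our **goal** is to show that they attain the minimax rates. Define
$$r_1(s)=\sqrt{\frac{T+Ls}N},\qquad r_2(s)=\frac{[Ls(T+Ls)]^{1/4}}{\sqrt N}.$$
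For $\eta\in(0,1/e]$, put
$$t=\ln(1/\eta)+\beta N,\qquad k=t+\epsilon N,\qquad \rho_j=\sqrt{r_j(t)\,r_j(k)}\quad(j=1,2).$$

## 3 Main Results

In all upper bounds the kernel is arbitrary and $(\mathbb P,\mathbb Q)\in\mathcal P(T,L,\epsilon,\beta)$.

**Theorem 1 (Difference of embeddings).** Take $d=T/L$ and $\gamma=2\rho_1/L$. With probability at least $1-\eta$,
$$\|\hat\Delta-\Delta\|\lesssim\rho_1.$$

**Theorem 2 (MMD).** Take $d=T/L$ and $\gamma=2\rho_2/L$. With probability at least $1-\eta$,
$$|\widehat{\mathrm{MMD}}-\mathrm{MMD}|\lesssim\rho_2.$$

The zero estimator has error at most $\sqrt{2L}$. The next theorem therefore shows that the minimax rates are of order $\min(\rho_j,\sqrt L)$.

**Theorem 3 (Optimality).** Let $\beta=0$ and $e^{-N}\le\eta<1/144$. The following hold over $\mathcal P(T,L,\epsilon,0)$, with a universal $c>0$.

(a) For the linear kernel on $\mathbb R^d$ and $T=dL$, every estimator of $\Delta$ has, for some pair, error at least $c\min(\rho_1,\sqrt L)$ with probability greater than $\eta$.

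(b) In the same setting, no test of $\mathbb P=\mathbb Q$ against $\mathrm{MMD}\ge c\min(\rho_2,\sqrt L)$ has both error probabilities at most $\eta$. Hence no MMD estimator has error below half this separation with probability $1-\eta$ for all pairs.

(c) Let $K$ be any continuous unbounded kernel on a connected space, with $L>4\inf_xK(x,x)$ and $\epsilon>0$. Then the conclusion of (b) holds with separation $c\sqrt L(\epsilon t/N)^{1/4}$.

The parameters $T,L,\epsilon$ need not be known. For an integer $J\ge3$, consider the grid of pairs $(\gamma,d)$ given by $\mathcal G=\{(2^j,2^l):|j|\le J,\ 0\le l\le J\}$.

**Theorem 4 (Adaptivity & testing).** Let $\beta=0$, and compute $\rho_1,\rho_2$ with $t=\ln(4|\mathcal G|\log_2(2N)/\eta)$. There are an estimator $\check\Delta$ and a test, depending only on $(\eta,J)$ and running in time polynomial in $(N,J)$, with the following properties.

(a) For every $\mathbb P=\mathbb Q$, the test rejects with probability at most $\eta$.

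(b) Suppose that $T/L$, $\rho_1/L$ and $\rho_2/L$ lie in $[2^{-J},2^{J-3}]$. Then $\|\check\Delta-\Delta\|\lesssim\rho_1$ with probability at least $1-\eta$. Moreover, the test has power at least $1-\eta$ whenever $\mathrm{MMD}\ge c'\rho_2$, for a universal $c'$.

Finally, shared outliers can be combined with fully adversarial ones, and the two prices add.

**Theorem 5 (Additional adversarial outliers).** Let $\beta=0$, and let an adversary inspect the data and replace up to $N_c$ pairs $(x_i,y_i)$. There is an estimator $\tilde\Delta$ such that, with probability at least $1-\eta$,
$$\|\tilde\Delta-\Delta\|\lesssim\rho_1+\sqrt{LN_c/N}.$$
In the setting of Theorem 3(a), the second term is also necessary.

*Proof (sketch).* The coins make the shared outliers symmetric about the origin. The weights are even functions, so these outliers cause no bias. The barrier $\lambda_i$ bounds the weighted second moment in every direction, and each outlier raises it by at most one. Whatever the past data, $p_i$ has a small integral over the clean part, so little clean mass is downweighted. Since $w_i$ depends only on earlier points, $S$ satisfies a self-normalized exponential inequality. For the MMD, this inequality is applied to each half in the geometry defined by the other half. Section A gives the details. ∎

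**Remarks:**

- *Dependence on $N$.* For fixed $\epsilon>0$ and $\beta=0$, both errors decay as $(\epsilon/N)^{1/4}$, whereas (1) stops at $\sqrt{L\epsilon}$. The rate $\rho_1$ is, up to constants, the geometric mean of (1) with and without outliers.
- *Breakdown point.* No fraction of shared outliers causes breakdown. Sharing may also be imperfect: a mismatch $\beta\lesssim\ln(1/\eta)/N$ changes only the constants, and $\beta\to0$ preserves consistency.
- *Separation rate.* Take $K(x,y)=\mathbb 1_{x=y}$ on $D$ symbols, with $|\mathbb P-\mathbb Q|$ equal to $\alpha/D$ at each symbol, $\epsilon=1$ and $\beta=0$. The condition $\mathrm{MMD}\gtrsim\rho_2$ becomes
$$N\gtrsim D^{2/3}t^{1/3}\alpha^{-4/3}+(\sqrt{Dt}+t)\alpha^{-2}.$$
This is the optimal sample size for closeness testing (Diakonikolas et al., 2021). On these alternatives, all three of its terms come from the geometric-mean law.
- *Centering.* Unlike the covariances in (1), $C$ is uncentered. One may replace $\varphi$ by $\varphi-f_0$ for any fixed $f_0\in\mathcal H$, since this leaves $\Delta$ unchanged.
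- *Limitations.* The dependence on $\beta$ in Theorems 1 and 2 is not claimed to be optimal. The estimator of Theorem 5 is not claimed to be tractable.

## 4 Computing the BARK Estimator

The recursion (2) needs only the Gram matrix. At step $i$, write
$$\lambda=\lambda_{i-1},\qquad \mathbf b=(\langle u_j,v_i\rangle)_{j<i},\qquad \mathbf M=\big(\lambda I-[\langle u_j,u_l\rangle]_{j,l<i}\big)^{-1}.$$
The Woodbury identity and its derivative in $\lambda$ give
$$
\begin{aligned}
\langle v_i,G_{i-1}v_i\rangle&=(\|v_i\|^2+\mathbf b^\top\mathbf M\mathbf b)/\lambda,\\
\|G_{i-1}v_i\|^2&=(\langle v_i,G_{i-1}v_i\rangle+\mathbf b^\top\mathbf M^2\mathbf b)/\lambda,\\
\Psi(\lambda,A_{i-1})&=(d-i+1)/\lambda^2+\operatorname{Tr}\mathbf M^2.
\end{aligned}
$$
A direct implementation makes one pass with one matrix inversion per step. It uses $O(N^2)$ kernel evaluations and $O(N^4)$ arithmetic operations, and solves no optimization problem.

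# Supplement

Section A proves the theorems. It relies on three lemmas proved in Section B and on one published result stated in Section C.

## A Proofs of the Theorems

### A.1 Common setting

Let $d=T/L$ and $m=n\gamma^2L/2$. Multiply the law of $v_1$ by $n$. The resulting measure splits as $\nu_0+\nu_s+\nu_u$, where the three parts come from $(P_0,Q_0)$, from $R$ and from $(R_P,R_Q)$. The measure $\nu_s$ is symmetric and has mass at most $\epsilon n$, and $\nu_u$ has mass at most $\beta n$. Their total mass is therefore at most $k$. For the clean part,
$$\theta:=\int v\,d\nu_0=\frac{n\gamma}2\Delta,\qquad B:=\int v\otimes v\,d\nu_0=\frac mLC,$$
so $\|B\|\le m$ and $\operatorname{Tr}B\le md$.

An error $m$ in $\theta$ corresponds to an error $\gamma L$ in $\Delta$. The condition $\gamma\ge2\rho_j/L$ means $m\ge m_j$, where $m_j=N\rho_j^2/L$. Explicitly,
$$m_1=[(d+t)(d+k)]^{1/2},\qquad m_2=[tk(d+t)(d+k)]^{1/4}.$$
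For Theorem $j$, we prove an error bound $\lesssim m$ on the scale of $\theta$ for every $m\ge m_j$. Put $s=\ln(8/\eta)$, so that $s+\beta n\le4t$, and define
$$a=\frac1n\sum_{i\le n}\int w_i(v)v\,d\nu_0(v),\qquad X=S-a,\qquad V=A_n+B.\tag{3}$$

**Bias.** Lemma 6 gives $\int p_i\,d\nu_0\le3m$, so $\nu_0\{w_i<1\}\le12m$. By Cauchy–Schwarz, every unit vector $f$ satisfies
$$\int_{\{w_i<1\}}|\langle f,v\rangle|\,d\nu_0\le\sqrt{12}\,m,\qquad\text{and hence}\qquad\|a-\theta\|\le4m.\tag{4}$$

**Size of $V$.** The increments $\lambda_i-\lambda_{i-1}=\min\{1,4p_i(v_i)\}$ lie in $[0,1]$ and have conditional means at most $(12m+k)/n$. By Lemma 7, the event $\mathcal E=\{\lambda_n-d\le24m+6k\}$ has probability at least $1-e^{-s}$. On $\mathcal E$, Lemma 6 gives
$$\|V\|\le\lambda_n+m\le\Lambda:=25(d+k+m),\qquad \operatorname{Tr}V\le7d(k+m).\tag{5}$$

### A.2 Proof of Theorem 1

Apply Lemma 8(ii) with $D=I$. With probability at least $1-2e^{-s}$, the event $\mathcal E$ holds and
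$$\|X\|^2\le2\operatorname{Tr}V+16t\Lambda\lesssim(d+t)(k+m)\le2m^2.$$
Here we used $t\le k$, $m\ge d+t$ and $m^2\ge(d+t)k$. Together with (4), this gives $\|S-\theta\|\lesssim m$. ∎

### A.3 Proof of Theorem 2

Since $t\le k$ and $m_2\le d+k$, every $m\ge m_2$ satisfies
$$m^2\ge t(d+t),\qquad m^2\ge tk,\qquad m^3\ge tkd,\qquad m^4\ge tkd(d+k).$$
Consequently,
$$t\Lambda\lesssim m^2,\qquad t\,[md(k+m)+kd\Lambda]\lesssim m^4.\tag{6}$$
Put $U=m(\|\theta\|+m)$. Each bound below holds on $\mathcal E\cap\mathcal E'$ outside an exceptional event of the stated probability.

**Step 1: overlap of the two halves.** Condition on a second half that satisfies $\mathcal E'$. The variables $\langle u_i,V'u_i\rangle$ lie in $[0,d\Lambda]$, and their conditional means sum to at most $\operatorname{Tr}(V'B)+kd\Lambda$. Also $\operatorname{Tr}(V'B)\le m\operatorname{Tr}V'$. By Lemma 7, (5) and (6), except with probability $e^{-s}$,
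$$\operatorname{Tr}(V'V)\le3\operatorname{Tr}(V'B)+(2k+s)d\Lambda\lesssim m^4/t.$$

**Step 2: $S$ in the geometry of $V'$.** Under the same conditioning, apply Lemma 8(ii) with $D=V'$. Except with probability $e^{-s}$,
$$\langle X,V'X\rangle\le2\operatorname{Tr}(V'V)+16t\Lambda^2\lesssim m^4/t.$$
Since $\|a\|\le\|\theta\|+4m$, it follows that
$$t\langle S,V'S\rangle\le2t\Lambda\|a\|^2+2t\langle X,V'X\rangle\le c_1U^2\tag{7}$$
for a universal $c_1$.

**Step 3: the inner product.** Write
$$\langle S,S'\rangle=\langle a,a'\rangle+\langle X,a'\rangle+\langle S,X'\rangle.$$
By (4), the first term differs from $\|\theta\|^2$ by at most $16U$.

For the second term, condition on the second half and apply Lemma 8(i) with $f=a'$ and $\sigma^2=\Lambda(\|\theta\|+4m)^2$. For the third, condition on the first half and apply Lemma 8(i) to $(X',V')$, with $f=S$ and $\sigma^2=c_1U^2/t$. By (6) and (7), each of these two terms has absolute value $\lesssim U$, except with probability $2e^{-s}$.

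Including $\mathcal E$ and $\mathcal E'$, the failure probabilities sum to $8e^{-s}=\eta$. Outside these events,
$$\big|\langle S,S'\rangle-\|\theta\|^2\big|\lesssim m(\|\theta\|+m).\tag{8}$$
For $x,y\ge0$ we have $|x-y|\le|x^2-y^2|^{1/2}$, and also $|x-y|\le|x^2-y^2|/y$ if $y>0$. Take $x=\sqrt{\max\{\langle S,S'\rangle,0\}}$ and $y=\|\theta\|$. Using the first bound when $y\le m$ and the second otherwise gives $|x-y|\lesssim m$. ∎

### A.4 Proof of Theorem 3

For laws $F_0,F_1$ of the data, put $Z=\int(dF_1/dF_0)^2\,dF_0$. Cauchy–Schwarz gives $F_1(E)^2\le ZF_0(E)$ for every event $E$. A test with both errors at most $3\eta$ would thus force $Z\ge1/(12\eta)>e^{t/2}$. To exclude such a test, it suffices to show
$$\ln Z\le t/2.\tag{9}$$

**Construction.** Let $0<m\le N$, $\kappa=m/d$ and $M^2=4NL/\kappa$. For $\omega\in\{-1,1\}^d\cup\{0\}$ and $b_1,\dots,b_d\ge0$, define
$$\pi=8N\delta_0+\sum_{j=1}^d\sum_{\pm}\frac{b_j+\kappa(1\pm\omega_j)}2\,\delta_{\pm Me_j}.$$
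Let $\mathbb P=\pi/|\pi|$, where $|\pi|$ is the total mass, and let $\mathbb Q$ be the reflection of $\mathbb P$ through the origin. The terms in $b_j$ form the shared part $R$.

If $\sum_jb_j\le8\epsilon N$, then $8N\le|\pi|\le17N$, $R(\mathcal X)\le\epsilon$ and $C\preceq LI$. The pair therefore belongs to the class, and $\Delta=2\kappa M\omega/|\pi|$. For $\omega=0$ we have $\mathbb P=\mathbb Q$. Otherwise $\|\Delta\|\ge\frac4{17}\sqrt{Lm/N}$. It remains to treat $m=\min(N,c_0m_j)$ for a small universal $c_0$.

The two samples are equivalent to $2N$ draws from $\mathbb P$. A Poisson process with intensity $\pi$ supplies that many draws except with probability $e^{-N}\le\eta$. We may thus work with its independent counts $n_j^\pm$ at $\pm Me_j$, at the cost of adding $\eta$ to each error probability.

**Part (b), uniform outliers.** Test $\omega=0$ against a uniform $\omega\in\{-1,1\}^d$. Take $b_j=\epsilon N/d$ and put $r=b_j+\kappa$. The likelihood ratio of coordinate $j$ is
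$$\ell_{\omega_j}=(1+\omega_j\kappa/r)^{n_j^+}(1-\omega_j\kappa/r)^{n_j^-}.$$
Under the null, $\mathbb E\,\ell_{\omega_j}\ell_{\omega'_j}=\exp(\omega_j\omega_j'\kappa^2/r)$. With $x=m^2/(m+\epsilon N)$, this gives
$$\ln Z=d\ln\cosh(x/d)\le\min\{x,x^2/(2d)\}.$$
Let $\tau=\sqrt{t(d+t)}$. Then (9) holds if $x\le\tau/3$, and hence if $m\le\frac13\max\{\tau,\sqrt{\tau\epsilon N}\}$. This maximum is at least $\max\{\tau,\sqrt{\tau k/2}\}$, while $m_2^4=\tau^2k(d+k)$. This proves (b) when $d\le k$ or $\epsilon N\le t$.

**Part (b), sparse outliers.** Now suppose $t<\epsilon N$ and $k<d$. Then $m_2^4\le8t\epsilon Nd^2$, and $\kappa\le1$ if $c_0\le1/2$. Under both hypotheses, let the $b_j$ be independent Bernoulli variables with mean $q=\epsilon N/d$. By Lemma 7, the constraint $\sum_jb_j\le8\epsilon N$ fails with probability at most $e^{-\epsilon N}\le\eta$.

Let $f_0^b$ and $f_1^b$ be the null and alternative laws of $(n_j^+,n_j^-)$ given $b_j=b$, with $\omega_j$ averaged out. The null mixture dominates $qf_0^1$. Hence the $\chi^2$ divergence of one coordinate is at most
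$$\frac2q\sum\frac{(f_1^0-f_0^0)^2}{f_0^1}+2q\Big(\cosh\frac{\kappa^2}{1+\kappa}-1\Big).$$
The laws $f_1^0$ and $f_0^0$ agree when $l=n_j^++n_j^-\le1$. At a level $l\ge2$, their difference has total absolute mass at most $2\kappa^l/l!$, and $f_0^1\ge e^{-2}2^{-l}/l!$ pointwise. The sum is therefore at most $4e^2\sum_{l\ge2}(2\kappa^2)^l/l!\lesssim\kappa^4$. The coordinates are independent, so
$$\ln Z\lesssim\frac{d\kappa^4}q=\frac{m^4}{d^2\epsilon N}\le8c_0^4t.$$
This gives (9) for small $c_0$. The claim about estimators follows by thresholding at half the separation.

**Part (a).** If $d\le t$, then $m_1\le2m_2$, and (b) applies to the norm of the estimator.

If $d>t$, then $m\le\max\{d,\sqrt{d\epsilon N}\}$ for small $c_0$. Use uniform outliers and a uniform $\omega\in\{-1,1\}^d$, so that $\kappa^2/r\le1$. The Hellinger affinity between $\omega_j=1$ and $\omega_j=-1$ is $\exp(-r+\sqrt{r^2-\kappa^2})\ge e^{-1}$. Any guess of $\omega_j$ is therefore wrong with probability at least $e^{-2}/4>1/30$.

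It follows that, with probability at least $1/60>2\eta$, the estimator has the wrong sign in at least $d/60$ coordinates. Its error is then at least $\|\Delta\|/\sqrt{60}$.

**Part (c).** We may assume $\epsilon\le1/2$. Let $p=\sqrt{\epsilon t/(4N)}<1/2$. Choose $x_0$ with $K(x_0,x_0)\le L/4$ and, by connectedness, $x_1$ with $K(x_1,x_1)=L/(2p)$. Take $R=\epsilon\delta_{x_1}$ and $Q_0=(1-\epsilon)\delta_{x_0}$. Let $P_0$ be either $Q_0$ or $Q_0+p(\delta_{x_1}-\delta_{x_0})$.

In both cases $\operatorname{Tr}C\le L$. In the second, $\mathrm{MMD}\ge\sqrt{Lp/8}$. Finally, $\ln Z\le Np^2/(\epsilon(1-\epsilon))\le t/2$. ∎

### A.5 Proof of Theorem 4

Increase $T$ by a factor of at most two so that $d$ is a power of two. For each $j$, the grid then contains a point $(\gamma,d)$ with $m_j\le m<4m_j$. We use Sections A.1–A.3 at that point, with failure probability $e^{-t}\le\eta/2$.

**The test.** Reject if, at some grid point,
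$$\langle S,S'\rangle>\sqrt{2t\langle S,A_n'S\rangle}.$$
If $\mathbb P=\mathbb Q$, the $v_i$ are symmetric, and changing their signs does not change the weights. Condition on the first half, and on the second half up to signs. Then $\langle S,S'\rangle$ is a Rademacher sum whose squared coefficients add up to $\langle S,A'_nS\rangle$. Hoeffding's inequality bounds the level by $|\mathcal G|e^{-t}\le\eta$.

For the power, use the grid point for $j=2$. By (7) and (8), the statistic minus the threshold is at least $\|\theta\|^2-c_2m(\|\theta\|+m)$, for a universal $c_2$. This is positive once $\|\theta\|/m$ exceeds a universal constant.

**The estimator.** We use the selection rule of Goldenshluger & Lepski (2011). Let $w_i^g$ be the weight that the grid point $g$ gives to $z_i$, and set
$$\hat\Delta_g=\frac2n\sum_{i\le n}w_i^gz_i,\qquad \hat\Delta_{gh}=\frac2n\sum_{i\le n}w_i^gw_i^hz_i,\qquad \sigma_g=\frac2{n\gamma_g}\sqrt{2\operatorname{Tr}A_n^g+8t\lambda_n^g}.$$
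Let $\check\Delta=\hat\Delta_{\hat g}$, where $\hat g$ minimizes
$$\Gamma(g)=\sigma_g+\max_h\big(\|\hat\Delta_{gh}-\hat\Delta_h\|-\sigma_h\big)_+.$$
The triangle inequality through $\hat\Delta_{g\hat g}$ gives $\|\check\Delta-\hat\Delta_g\|\le\Gamma(g)+\Gamma(\hat g)\le2\Gamma(g)$ for every $g$.

Let $g$ be the grid point for $j=1$, and work with $v_i=\gamma_gz_i$. On the event of Section A.2, both $\sigma_g$ and $\|\hat\Delta_g-\Delta\|$ are $\lesssim\rho_1$.

Fix $h$, and define $\tilde a,\tilde X,\tilde V$ as in Lemma 8 from the weights $w_i^h(1-w_i^g)$. These weights vanish where $w_i^g=1$, so (4) gives $\|\tilde a\|\le4m$. With $q=(\gamma_g/\gamma_h)^2$, we have $\tilde V\preceq qA_n^h+B$. Also $d_h\le\lambda_n^h\le Nd_h$.

Apply Lemma 8(ii) with $D=I$, $s=t$ and $\Lambda=q2^ld_h+m$, for every $h$ and every $0\le l\le\lceil\log_2N\rceil$. The total failure probability is at most $\eta/2$. The least $l$ with $2^ld_h\ge\lambda_n^h$ gives
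$$\|\tilde X\|^2\le q(2\operatorname{Tr}A_n^h+8t\lambda_n^h)+2md+4tm\le(n\gamma_g\sigma_h/2)^2+4m^2.$$
Since $\frac{n\gamma_g}2(\hat\Delta_h-\hat\Delta_{gh})=\tilde a+\tilde X$, we obtain $\|\hat\Delta_h-\hat\Delta_{gh}\|\le\sigma_h+6\gamma_gL$. Hence $\Gamma(g)\lesssim\rho_1$. ∎

### A.6 Proof of Theorem 5

We combine a minmax step, as in MONK, with directional clipping, as in Lugosi & Mendelson (2021). Choose $\gamma$ so that $m=m_1+N_c$. Let $\psi$ be the projection onto $[-1,1]$, and put
$$\bar v=v\,\mathbb 1_{\|v\|^2\le d},\qquad F(f)=\sum_{i\le n}\psi(\langle f,\bar v_i\rangle).$$
Let $\tilde\theta$ minimize $W(\vartheta)=\sup_{\|f\|\le1}|F(f)-\langle f,\vartheta\rangle|$ up to an additive $m$, and set $\tilde\Delta=2\tilde\theta/(n\gamma)$. Then $\|\tilde\theta-\theta\|\le2W(\theta)+m$. The adversary changes $W(\theta)$ by at most $2N_c$, so it suffices to bound $W(\theta)$ before the replacements.

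By symmetry, $\nu_s$ contributes nothing to $\mathbb EF(f)$. The set where $\|v\|^2>d$ or $|\langle f,v\rangle|>1$ has $\nu_0$-mass at most $2m$. Cauchy–Schwarz then gives $|\mathbb EF(f)-\langle f,\theta\rangle|\le\sqrt2\,m$.

Next, $\sum_i\mathbb E\|\bar v_i\|^2\le d(m+k)$ and $\sum_i\mathbb E\psi^2(\langle f,\bar v_i\rangle)\le m+k$. By Lemma 9, with probability at least $1-\eta$,
$$\sup_{\|f\|\le1}|F(f)-\mathbb EF(f)|\lesssim\sqrt{(d+t)(m+k)}+t\lesssim m.$$
This proves the upper bound.

For necessity, let $p=N_c/(2N)$, $\mathbb Q=\delta_0$ and $\mathbb P=(1-p)\delta_0+p\,\delta_{\sqrt{L/p}\,e_1}$, so that $\|\Delta\|=\sqrt{Lp}$. By Markov's inequality, with probability at least $1/2$ the adversary can set all observations to zero. The data then coincide with those from $\mathbb P=\mathbb Q=\delta_0$. ∎

## B Technical Lemmas

**Lemma 6 (Dimension-free barrier).** For any input, the recursion (2) satisfies
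$$\|A_i\|<\lambda_i,\qquad\Phi(\lambda_i,A_i)\le1,\qquad\|u_i\|^2\le d(\lambda_i-\lambda_{i-1})/4\le d/4.$$
If $B=\int v\otimes v\,d\nu_0$ has $\|B\|\le m$ and $\operatorname{Tr}B\le md$, then $\int p_i\,d\nu_0\le3m$.

*Proof.* The function $p_i$ is a quadratic form, so $\delta:=4p_i(u_i)=\min\{1,4p_i(v_i)\}$. The first term of $p_i$ then gives the bound on $\|u_i\|$.

The first two claims hold for $i=0$. Assume them for $(\lambda,A)=(\lambda_{i-1},A_{i-1})$, and let $\alpha_j$ be the nonzero eigenvalues of $A$. Since $d\ge1$, the bound $\Phi(\lambda,A)\le1$ implies $\lambda-\|A\|\ge1$. We have
$$-\partial_\lambda\Phi(\lambda,A)=\Psi(\lambda,A)=\frac d{\lambda^2}+\sum_j\int_0^{\alpha_j}\frac{2\,d\alpha}{(\lambda-\alpha)^3}.$$
Hence $\Psi(\lambda+x,A)\ge(1+x)^{-3}\Psi(\lambda,A)$ for $x\ge0$. Integrating over $[0,\delta]\subseteq[0,1]$ gives
$$\Phi(\lambda,A)-\Phi(\lambda+\delta,A)\ge\tfrac38\,\delta\,\Psi(\lambda,A).$$

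Let $\bar G=((\lambda+\delta)I-A)^{-1}$. It commutes with $G=G_{i-1}$, and $0\preceq\bar G\preceq G$. Therefore
$$\langle u_i,\bar Gu_i\rangle\le\tfrac14,\qquad\|\bar Gu_i\|^2\le\tfrac\delta4\,\Psi(\lambda,A).$$
The first inequality shows that $\|A_i\|<\lambda+\delta$. By the Sherman–Morrison formula,
$$\Phi(\lambda+\delta,A_i)-\Phi(\lambda+\delta,A)=\frac{\|\bar Gu_i\|^2}{1-\langle u_i,\bar Gu_i\rangle}\le\tfrac13\,\delta\,\Psi(\lambda,A).$$
So $\Phi$ does not increase, which completes the induction.

Finally, $G^l-\lambda^{-l}I\succeq0$ for $l=1,2$, and hence
$$\operatorname{Tr}(BG^l)\le md\lambda^{-l}+m\operatorname{Tr}(G^l-\lambda^{-l}I).$$
The right side equals $m\Phi(\lambda,A)$ for $l=1$ and $m\Psi(\lambda,A)$ for $l=2$. Each of the three terms of $p_i$ therefore has integral at most $m$. ∎

**Lemma 7 (Non-negative sums).** Let $\xi_i\in[0,b]$ be adapted, with $\sum_i\mathbb E_{i-1}\xi_i\le\mu$ almost surely. Then $\Pr(\sum_i\xi_i>2\mu+bs)\le e^{-s}$.

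*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum_i(\xi_i-2\mathbb E_{i-1}\xi_i)/b)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 8 (Self-normalization).** In the setting of Section A.1, let $w_i:\mathcal H\to[0,1]$ be even functions determined by $v_1,\dots,v_{i-1}$. Put $S=\sum_iw_i(v_i)v_i$ and $A_n=\sum_iw_i(v_i)^2v_i\otimes v_i$, and define $a,X,V$ by (3). Let $s,\sigma,\Lambda>0$ and $\bar s=s+\beta n$.

(i) For fixed $f\in\mathcal H$,
$$\Pr\big(|\langle f,X\rangle|>\sigma\sqrt{2\bar s},\ \langle f,Vf\rangle\le\sigma^2\big)\le2e^{-s}.$$

(ii) For a fixed bounded operator $D\succeq0$,
$$\Pr\big(\langle X,DX\rangle>2\operatorname{Tr}(DV)+4\bar s\|D\|\Lambda,\ \|V\|\le\Lambda\big)\le e^{-s}.$$

*Proof.* The function $\zeta(x)=e^{x-x^2/2}$ satisfies
$$\zeta(x)\le1+x+x^2/2,\qquad\zeta(x)+\zeta(-x)\le2,\qquad\zeta(x)\le2.$$
The first inequality follows from $(1+x+x^2/2)(1-x+x^2/2)\ge1$ and $1-x+x^2/2\le1/\zeta(x)$. The second is $\cosh x\le e^{x^2/2}$.

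The function $h_i(v)=w_i(v)\langle f,v\rangle$ is odd. Apply the three inequalities on $\nu_0$, $\nu_s$ and $\nu_u$ respectively to get
$$\mathbb E_{i-1}\zeta(h_i(v_i))\le1+\frac1n\int h_i\,d\nu_0+\frac{\langle f,Bf\rangle}{2n}+\beta.$$
Using $1+x\le e^x$ and conditioning successively gives
$$\mathbb E\exp\big(\langle f,X\rangle-\tfrac12\langle f,Vf\rangle\big)\le e^{\beta n}\qquad(f\in\mathcal H).\tag{10}$$
Part (i) follows by applying (10) to $\pm f\sqrt{2\bar s}/\sigma$ and using Markov's inequality.

For (ii), assume $D\ne0$ and rescale it so that $\|D\|\Lambda=1$. Let $\Pi$ be a finite-rank orthogonal projection. Integrate (10) over $f=D^{1/2}\xi$, where $\xi$ is standard Gaussian on the range of $\Pi$. With $Y=\Pi D^{1/2}X$ and $W=\Pi D^{1/2}VD^{1/2}\Pi$, this gives
$$\mathbb E\big[\det(I+W)^{-1/2}\exp\big(\tfrac12\langle Y,(I+W)^{-1}Y\rangle\big)\big]\le e^{\beta n}.$$
If $\|V\|\le\Lambda$, then $W\preceq I$, and the integrand is at least $\exp(\|Y\|^2/4-\operatorname{Tr}(DV)/2)$. Markov's inequality proves (ii) with $\|Y\|^2$ in place of $\langle X,DX\rangle$. As $\Pi$ increases to $I$, these events increase to the stated one. ∎

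## C External Lemma

The following combines symmetrization and contraction (Ledoux & Talagrand, 1991) with the inequality of Bousquet (2002).

**Lemma 9.** Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathcal H$. Let $\psi:\mathbb R\to[-1,1]$ be 1-Lipschitz with $\psi(0)=0$, and put $F(f)=\sum_i\psi(\langle f,\xi_i\rangle)$. Suppose that $n\,\mathbb E\psi^2(\langle f,\xi_1\rangle)\le\sigma^2$ whenever $\|f\|\le1$. Then, with probability at least $1-e^{-s}$,
$$\sup_{\|f\|\le1}|F(f)-\mathbb EF(f)|\lesssim\sqrt{n\,\mathbb E\|\xi_1\|^2}+\sigma\sqrt s+s.$$
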